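# The Worst-Case Size of a Gaussian Mixture Model over a Whole Run of Selection and Mutation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, how many Gaussian components are needed in the worst case to describe a whole run of an evolutionary algorithm with infinite population, proportional selection and centered Gaussian mutation. The fitness is bounded above and away from zero, and the initial density is continuous with compact support. The dimension $d$ and the $L^1$ tolerance $\epsilon\in(0,1]$ are fixed. The model of Song and Li uses exponentially many components, while a volume count gives $O(k^d)$ in generation $k$. We show that on the line this count cannot be sustained: for every fitness function, the first $K$ generations need only $O(K^{2/3}\log^{1/3}K)$ components on average. We construct a single smooth fitness function on which every sufficiently late generation needs $\Omega(k^{2/3}/\log^4k)$ components, whatever their means and covariances. For $d\ge2$ there is no polynomial saving: a single smooth fitness function can force $\Omega((k/\log^{12}k)^d)$ components in every sufficiently late generation.

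**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]; G.1.2 [Numerical Analysis]: Approximation

**General Terms:** Theory

**Keywords:** Evolutionary Algorithm; Gaussian Mixture; Lower Bound; Localization

## 1. INTRODUCTION

An infinite population model replaces a run of an evolutionary algorithm by a deterministic sequence of densities $f_0,f_1,\ldots$. Such a model can be inspected in practice only if these densities have short descriptions.

Song and Li [13] proposed finite Gaussian mixtures for this purpose. If the initial density and the fitness function are replaced by mixtures of $m_0$ and $n$ components, the transition equation is exactly solvable, and generation $k$ has $m_0n^k$ components. Their error analysis allows unlimited memory, their experiment keeps $2^{15}$ components, and they suggest better mixture reduction as future work. This raises the question of how much any reduction method could save.

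By generation $k$ the population has travelled a distance $O(k)$, so $O(k^d)$ components suffice at a fixed tolerance. However, one fitness function has to serve for the whole run. Spreading a population quickly requires distant regions to be fitter, and these regions should then displace the nearer ones. It is therefore unclear whether a large model can be needed for long.

In this paper we settle this question for centered Gaussian mutation, fitness bounded above and away from zero, and a continuous initial density with compact support. Let $N_k$ be the least number of components that approximate $f_k$ within a fixed $L^1$ tolerance $\epsilon\le1$. The results are as follows.

| Dimension | Average of $N_k$ over $k\le K$, for every fitness function | $N_k$ for all large $k$, for one smooth fitness function |
|---|---|---|
| $d=1$ | $O(K^{2/3}\log^{1/3}K)$ (Theorem 2) | $\Omega(k^{2/3}/\log^4k)$ (Theorem 5) |
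| $d\ge2$ | $O(K^d)$ (Corollary 1) | $\Omega((k/\log^{12}k)^d)$ (Theorem 8) |

The lower bounds apply to all Gaussian mixture densities with positive weights, however they are computed. The upper bounds concern the existence of small mixtures, not the cost of finding them.

The exponent $2/3$ has a short explanation. Travelling an extra distance $\ell$ within $K$ generations costs a factor $e^{-c\ell^2/K}$, which must be repaid by a growth advantage of order $\ell^2/K^2$. On the line, a group can get ahead of another only by passing through it. The two can therefore coexist for only about $K^2/\ell^2$ generations. There are $O(K/\ell)$ places where this can happen, giving about $K^3/\ell^3$ generations in all. This is less than $K$ when $\ell\gg K^{2/3}$. In higher dimensions one group can go around another, and the obstruction disappears.

Section 2 discusses earlier work, and Section 3 relates model size to the spread of the population. Sections 4 and 5 treat one and several dimensions, respectively. Section 6 concludes.

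## 2. RELATED WORK

The transition equation comes from Qi and Palmieri [11]. Its derivation from finite populations was reexamined in [14], and here we take it as the definition of the model. The closest work is [13], which gives no lower bound on the number of components. For quadratic log-fitness a Gaussian population stays Gaussian; see [9] for a recent treatment in continuous time.

Ma, Wu and Yang [6] determine how many components approximate an arbitrary Gaussian location mixture on the line. At fixed tolerance the answer is linear in the length of the support of the mixing distribution. Applied to each generation, this gives $O(K^2)$ components for a run of length $K$. Our bound is $O(K^{5/3}\log^{1/3}K)$, and the saving comes from the dynamics.

The unnormalized recursion is a discrete-time parabolic Anderson model. Known results for that model include localization at two sites for independent Pareto potentials [4], and delocalization between mirror sites for partially duplicated potentials [8]. Jain and Krug [3] describe evolution on random landscapes as a race between straight lines, a picture we use in Section 4.2. These works concern random landscapes. We know of no earlier determination of the largest spread that a bounded deterministic landscape can sustain.

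Several of our tools are classical. Inequality (7) is a bound of Carne–Varopoulos type [1], proved with Davies' exponential weights [2]. We also use Moser's logarithmic test function [7] and the IMS localization formula [12].

## 3. THE SIZE OF A GAUSSIAN MIXTURE MODEL

### 3.1 Notations and Preliminaries

Let $\phi$ be the standard normal density on $\mathbb R^d$. The population densities obey

$$f_{k+1}=\frac{\phi*(gf_k)}{\int gf_k}.\tag{1}$$

Any nondegenerate centered Gaussian mutation reduces to this case by a linear change of variables. As in [13], we always assume that

$$0<g_{\min}\le g\le g_{\max}<\infty,\qquad f_0\text{ is continuous and supported in a ball }B(0,R_0).\tag{2}$$

We call $g$ *smooth* if its derivatives of all orders exist and are bounded. Smooth functions belong to the class $C^2\cap W^2_\infty$ of [13].

Let $N_k(\epsilon)$ be the least number of components of a Gaussian mixture density $\hat f$ with $\|f_k-\hat f\|_1\le\epsilon$. The weights are positive, and the means and covariances are arbitrary.

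Positive constants $c,C$ may depend on $d$, $f_0$ and the bounds in (2), but never on a generation or stage index. We write $a\asymp a'$ for $ca'\le a\le Ca'$. We fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$.

**Paths.** Put $Tu=\phi*(gu)$, $u_k=T^kf_0$ and $Z_k=\|u_k\|_1$, so that $f_k=u_k/Z_k$. Then $u_k$ is the endpoint density of a Gaussian random walk $X_0,\ldots,X_k$ started from $f_0$, with each path weighted by $\prod_{s<k}g(X_s)$.

Weights differ by a factor at most $(g_{\max}/g_{\min})^k$. Hence Gaussian tails give the following *tail bound* for some integer $C_0$: for $k\le K$, the paths that leave $B(0,C_0K)$ have total weight at most $e^{-K}Z_k$.

**Operators.** Write $\langle u,v\rangle=\int uvg$, with associated norm $\|u\|\asymp\|u\|_2$. In this inner product $T$ is self-adjoint and positive semidefinite. Let $\lambda(g,D)$ be the norm of $T_D=1_DT1_D$. The substitution $v=\sqrt g\,u$ shows that it is nondecreasing in $g$ and $D$, and at most $\sup_Dg$.

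For bounded $D$, Jentzsch's theorem on positive kernels makes $\lambda(g,D)$ a simple eigenvalue. Its *principal eigenfunction* $\psi$ is positive on $D$, zero elsewhere, and normalized by $\|\psi\|=1$. Note that $T\psi\ge\lambda(g,D)\psi$ everywhere.

If $u=\phi*\mu$ with $\mu\ge0$, then

$$\|u\|_2\le\|u\|_1,\qquad u(x)\le C\int_{B(x,1)}u,\qquad Tu(y)\ge c\,u(x)\ \text{ for }|x-y|\le1.\tag{3}$$

The first inequality is Young's. The second follows from $\phi(a+v)+\phi(a-v)\ge2\phi(a)e^{-|v|^2/2}$, and it implies the third. By the first, a principal eigenfunction has $\|\psi\|_1\ge c$ whenever its eigenvalue is bounded below.

On the line we also have

$$\phi(y-x)\le\sqrt{2\pi}\,\phi(z-x)\phi(y-z)\qquad\text{for }z\text{ between }x\text{ and }y.\tag{4}$$

**Stages.** Both constructions obtain $g$ as an increasing limit of functions $g_j$. Let $u_k^j$ be the unnormalized population for $g_j$, and put $v_k^j=u_k^j-u_k^{j-1}\ge0$. The symbols $u_k$ and $Z_k$ refer to the limit $g$. By monotone convergence,

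$$u_k=u_k^{J-1}+\sum_{j\ge J}v_k^j.\tag{5}$$

### 3.2 Size and Spread

The next theorem turns statements about the spread of $f_k$ into statements about $N_k$.

**Theorem 1.** *Let $k\ge1$ and $0<\epsilon\le1$.*

*(a) If $f_k$ gives mass at least $1-\epsilon/8$ to a union of $n$ unit cubes, then $N_k(\epsilon)\le C_\epsilon n$.*

*(b) Let $U$ be a union of balls of radius $R$ whose centers are at least $100R$ apart. If $\int_Uf_k\ge0.9$, then $N_k(1)\ge c_R\|f_k\|_2^{-2}$.*

*Proof.* (a) Write $f_k=\phi*\mu$. The probability measure $\mu$ gives mass at least $1-\epsilon/4$ to a $C_\epsilon$-neighborhood of the cubes. Move this mass by at most $\epsilon/2$ to a grid, and move the rest to one point. Since $\|\phi(\cdot-a)-\phi\|_1\le|a|$, the error is at most $\epsilon$.

(b) Let $\hat f$ have $N$ components and $\|f_k-\hat f\|_1\le1$. A component whose standard deviations are all at most $100R$ has mass at least $0.9$ in a ball of radius $CR$. Let $W$ be the union of these balls.

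For any other component, condition on a line parallel to its longest axis. The conditional density is unimodal and at most $1/(100R)$. The line meets $U$ in intervals of length at most $2R$, with gaps of length at least $98R$. Compare each interval with the adjacent gap on the side of the mode, except for at most three intervals next to the mode. The conditional mass of $U$ is at most $2/98+6/100<0.1$.

Thus $\hat f$ gives $U\setminus W$ mass at most $0.1$, and $f_k$ gives it mass at most $0.6$. Hence $0.3\le\int_Wf_k\le(CNR^d)^{1/2}\|f_k\|_2$. □

Part (a) and the tail bound give the volume count.

**Corollary 1.** *Under (2), $N_k(\epsilon)\le C_\epsilon k^d$ for all $k\ge1$.*

## 4. ANALYSIS IN ONE DIMENSION

### 4.1 Upper Bound

In this section we show that on the line a widely spread population is rare.

**Theorem 2.** *Let $d=1$, assume (2), let $K$ be sufficiently large, and let $\ell\ge K^{2/3}$. For all but $CK^3\ell^{-3}\log K$ generations $k\le K$, the density $f_k$ gives mass at least $1-1/K$ to a union of three intervals of length $5\ell$. Consequently, for $0<\epsilon\le1$,*

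$$\sum_{k=1}^KN_k(\epsilon)\le C_\epsilon K^{5/3}\log^{1/3}K.$$

*The constants depend on $g$ only through $g_{\min}$ and $g_{\max}$.*

*Proof.* By the tail bound we may assume $\ell\le C_0K$ and discard paths that leave $[-C_0K,C_0K]$. The *type* of a path is the smallest interval with integer endpoints that contains it. Paths whose type has length 1 end in $[-R_0-1,R_0+1]$, so we consider only the $O(K^2)$ longer types. A path *crosses* $z$ if $z$ lies between two consecutive points of the path.

*Step 1: a comparison inequality.* For a type $I$, put $\lambda_I=\lambda(g,I)\ge c$ and let $\psi_I$ be the principal eigenfunction. Choose an integer $z_I$ in the interior of $I$ with $\int_{z_I-1}^{z_I+1}\psi_I\ge c/K$. Every path of type $I$ crosses $z_I$.

By (3), $\langle\psi_I,u_{s+1}\rangle\ge cu_s(z_I)/K$. Each further generation multiplies this inner product by at least $\lambda_I$. Therefore

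$$Z_t\ge cK^{-1}\lambda_I^{t-s}u_s(z_I)\qquad(t\ge s\ge1).\tag{6}$$

For $|\theta|\le1$ let $A=e^{\theta x}T_Ie^{-\theta x}$. Symmetrizing its kernel gives, for complex $v$,

$$|\langle v,Av\rangle|\le\iint_{I^2}(g|v|)(x)\,(g|v|)(y)\,\phi(x-y)\cosh\theta(x-y)\le\big(\lambda_I+g_{\max}(e^{\theta^2/2}-1)\big)\|v\|^2.$$

Berger's power inequality [10] implies $\|A^n\|\le2w^n$ whenever $|\langle v,Av\rangle|\le w\|v\|^2$ for all $v$. Hence $\|A^n\|\le2\lambda_I^ne^{C\theta^2n}$.

Let $W_k(I,z,r)$ be the weight of the paths of length $k$ that stay in $I$, cross $z$, and end at distance at least $r$ from $z$. By (4), those crossing at step $s$ have endpoint density at most $Cu_s(z)\,T_I^{k-s}(1_I\phi(\cdot-z))$. Apply Cauchy–Schwarz and the bound on $A^n$ with $\theta=\pm cr/K$. This gives

$$W_k(I,z,r)\le CK^{1/2}e^{-cr^2/K}\sum_{s=1}^ku_s(z)\lambda_I^{k-s}.\tag{7}$$

Combining (6) and (7), for any types $I,J$ and $t\ge k$,

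$$W_k(I,z_J,r)\le K^3e^{-cr^2/K}\max(1,\lambda_I/\lambda_J)^K\,\lambda_J^{k-t}Z_t.\tag{8}$$

*Step 2: consequences.* Call $I$ *heavy at $k$* if the paths of type $I$ and length $k$ have weight at least $K^{-4}Z_k$. The other types together have weight $O(K^{-2})Z_k$. We apply (8) three times.

1. Take $J=I$, $t=k$ and $r=\ell$. The paths of type $I$ that end at least $\ell$ from $z_I$ have weight at most $e^{-cK^{1/3}}Z_k$.
2. Take $J=I$ and $r=0$. If $I$ is heavy at $k$, then $Z_t\ge K^{-7}\lambda_I^{t-k}Z_k$ for $t\ge k$.
3. Suppose $I$ is heavy at $k$ and $R_0\le z_J\le z_I-2\ell$. By item 1, at least half the weight of type $I$ ends beyond $z_J+\ell$, and so crosses $z_J$. Taking $t=k$ and $r=\ell$ gives $\lambda_I/\lambda_J\ge e^{c\ell^2/K^2}$.

At time $t\ge k$, type $J$ has weight at most $\|T_J^{t-k}(1_Ju_k)\|_1\le CK^{1/2}\lambda_J^{t-k}Z_k$. In the situation of item 3, item 2 therefore shows that $J$ is not heavy at any $t\in[k+w,K]$, where $w=CK^2\ell^{-2}\log K$.

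*Step 3: counting.* Cut $[R_0,C_0K]$ into $O(K/\ell)$ blocks of length $\ell$. A block is *active* if it contains $z_I$ for a heavy type $I$. A generation is *bad* for a block if that block and a block at least three places to its right are both active.

By Step 2, a block is never active $w$ or more generations after its first bad one. So there are $O(wK/\ell)$ bad generations. The same argument applies to the negative half-line.

In every other generation, the active blocks on each side lie among three consecutive blocks. By item 1, all but $1/K$ of the mass then lies within $\ell$ of these blocks or of $[-R_0,R_0]$. This proves the first statement.

By Theorem 1(a), at most $CK^3\ell^{-3}\log K$ generations have $N_k(\epsilon)>C_\epsilon\ell$. Integrate this bound over $\ell\ge K^{2/3}\log^{1/3}K$, and use the trivial bound $K$ for smaller $\ell$. □

### 4.2 Lower Bound

We now build a sequence of rising terraces, separated by stretches of low fitness. Terrace $j$ has length about $j^2$ and holds the population around generation $j^3$. It is placed so that it takes over at the right time, and then adjusted so that it is evenly occupied at that time.

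#### 4.2.1 The Terraces

Let $p=300$ and $\rho(x)=b\big(1+1000\sum_{i\in\mathbb Z}\chi(x-pi)\big)$. By Jentzsch's theorem on the circle, we can choose $b>0$ so that $\phi*(\rho\varphi)=\varphi$ for a positive continuous $p$-periodic function $\varphi$. Necessarily $b<1$.

The symmetric kernel $\pi(x,y)=(\rho\varphi)(x)\,\phi(x-y)\,(\rho\varphi)(y)$ has marginal $\rho\varphi^2$. Thus $\iint\pi\,\xi(x)\xi(y)\le\int\rho\varphi^2\xi^2$, which says that $\lambda(\rho,\mathbb R)\le1$. Also, the map $u\mapsto\phi*(\rho u)$ preserves $\int\rho\varphi u$. Therefore

$$g\le e^a\rho\quad\Longrightarrow\quad\|T^nu\|\le e^{an}\|u\|\ \text{ and }\ \|T^nu\|_1\le Ce^{an}\|u\|_1.\tag{9}$$

Define

$$E_j=1-\frac1{\log j},\qquad h_j=E_j-E_{j-1},\qquad E_j^-=E_j-\frac{h_j}2,\qquad a_j=\sum_{i=3}^jh_ii^3,$$

$$\kappa_j=\frac1{j^2\log j},\qquad \ell_j=\Big\lceil\frac{j^2}{\log^4j}\Big\rceil,\qquad t_j=j^3+\lceil1/\kappa_j\rceil,\qquad \mathcal L_j(k)=E_jk-a_j.$$

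The sequence $h_j\sim1/(j\log^2j)$ is decreasing, $a_j\asymp j^3/\log^2j$, and $\kappa_jt_j\sim j/\log j$. The construction starts at a large index $j_0$, with $g_{j_0-1}\equiv b$. The constants in Theorems 3 and 4 do not depend on $j_0$.

Fix a smooth $\zeta\ge0$, supported in $(1-p,p-1)$, whose translates by $p\mathbb Z$ sum to 1. Terrace $j$ is specified by a point $x_j\in p\mathbb Z$ and numbers $V_1,\ldots,V_{\ell_j}\in[0,\kappa_j]$. With $\zeta_i=\zeta(\cdot-x_j-pi)$, put

$$g_j=g_{j-1}+\sum_{i=1}^{\ell_j}(e^{E_j+V_i}\rho-b)\zeta_i.$$

The change is confined to $(x_j,x_j')$, where $x_j'=x_j+p(\ell_j+1)$. We require $x_j\ge x_{j-1}'$, taking $x_{j_0-1}'$ to be the first point of $p\mathbb Z$ beyond $R_0$. Since $\kappa_{j-1}\le h_j/4$,

$$b\le g_j\le e^{E_j}\rho\Big(1+\sum_i(e^{V_i}-1)\zeta_i\Big)\le e^{E_j+\kappa_j}\rho\le e\rho.\tag{10}$$

The second inequality is an equality on $D_j=[x_j+p,\,x_j+p\ell_j]$.

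#### 4.2.2 Placing a Terrace

For $x<y$ and $E\in[1/2,1]$, define the discounted first-passage weight

$$H_E(x,y)=\sum_{n\ge1}e^{-En}\int_{(-\infty,y)^{n-1}}\phi(z_1-x)g(z_1)\phi(z_2-z_1)\cdots g(z_{n-1})\phi(y-z_{n-1})\,dz,$$

where the term $n=1$ is $e^{-E}\phi(y-x)$. For $y>R_0$ put $F_E(y)=\int f_0(x)g(x)H_E(x,y)\,dx$. Both quantities are log-convex in $E$ and depend only on $g$ to the left of $y$. We need two estimates, valid when $b\le g\le e\rho$.

First, for $x<y\le z-2$,

$$H_E(x,z)\asymp H_E(x,y)H_E(y,z),\qquad\text{and hence}\qquad F_E(z)\asymp F_E(y)H_E(y,z).\tag{11}$$

For the upper bound, apply (4) to the first step that lands in $[y,\infty)$. For the lower bound, join a path ending at $y$ to a path starting at $y$. Replace the point $y$ by three points ranging over $[y-1,y)$, $[y,y+1]$ and $[y-1,y+1]$. The step into the first of these loses at most a constant factor, because it comes from the left of $y$. The step out of the third loses at most a constant factor after integration, by (3). The first passage over $y$ identifies the joint, so no path is counted twice.

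Second, let $\Delta=y-x$ and $\beta(E)=\sqrt{2(E-\log b)}$. This function is Lipschitz and bounded below on $[1/2,1]$. Suppose that $g=b$ on $(x+r,y)$ and $g\le e^{E-\delta}\rho$ on $(-\infty,y)$, where $0\le r\le\Delta$ and $0<\delta\le1$. Then

$$-C\log(2+\Delta)\le\log H_E(x,y)+\beta(E)\Delta\le Cr+C\log\frac{2+\Delta}{\delta}.\tag{12}$$

The lower bound needs only $g\ge b$. Keep the term $n=\lceil\Delta/\beta\rceil$, and note that by cyclic shifts an $n$-step Gaussian bridge stays below its chord with probability $1/n$.

For the upper bound, split the path at the last of $x,z_1,\ldots,z_{n-1}$ that is at most $x+r$. The initial parts have total weight at most $C/\delta$, by (9). With $q=\Delta-r$, the final part has weight at most

$$C\sum_ne^{-\beta^2n/2-q^2/(2n)}\le C(1+q)e^{-\beta q}.$$

**Theorem 3.** *The points $x_j$ can be chosen successively, whatever the numbers $V_i$ on the earlier terraces, so that*

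$$-C\le\log F_{E_j}(x_j)+a_j+\tfrac12\kappa_jt_j\le0,\tag{13}$$

$$\log F_{E_j^-}(x_j)-\log F_{E_j}(x_j)\le Cj^2/\log^3j.\tag{14}$$

*Proof.* We first show that (13), for all indices up to $j$, implies (14). Put $\Delta_i=x_{i+1}-x_i$. By (12) with $\delta=h_{i+1}/4$,

$$\log H_E(x_i,x_{i+1})=-\beta(E)\Delta_i+O(\ell_i+\log\Delta_i)\qquad(E_{i+1}^-\le E\le1).\tag{15}$$

Similarly, $\log F_E(x_{j_0})=-\beta(E)x_{j_0}+O(\log x_{j_0})$. By (11), $\log F_E(x_j)$ is the sum of these terms up to an error $O(j)$. Taking $E=E_j$ and using (13), we get

$$x_j\le C\Big(a_j+j+\sum_{i<j}\ell_i\Big)\le Cj^3/\log^2j.$$

This holds for every index up to $j$, so the error in (15) is $O(\ell_i)$.

By convexity, the rate of decrease of $\log H_E(x_i,x_{i+1})$ over $[E_j^-,E_j]$ is at most its rate of decrease over $[E_{i+1}^-,E_j]$. The latter interval has length at least $(j-i)h_j/2$. Hence

$$\log H_{E_j^-}(x_i,x_{i+1})-\log H_{E_j}(x_i,x_{i+1})\le Ch_j\Delta_i+\frac{C\ell_i}{j-i}.$$

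Summing, the left side of (14) is at most $C(j+h_jx_j+\ell_j\log j)$. This proves (14).

We now choose $x_j$. Put $\tilde a_j=a_j+\kappa_jt_j/2$ and compute $F$ with $g_{j-1}$. For $j>j_0$, use (11), (12), convexity, and (13) and (14) for $j-1$. They give

$$\log F_{E_j}(x_{j-1}')\ge-\tilde a_{j-1}-Cj^2/\log^3j>-\tilde a_j,$$

because $\tilde a_j-\tilde a_{j-1}\sim j^2/\log^2j$. For $j=j_0$ the left side is at least $-C$, which also exceeds $-\tilde a_j$.

By (11) and (12), $F_{E_j}(y)\to0$ as $y\to\infty$, and $F_{E_j}(y+p)\ge cF_{E_j}(y)$. So the first lattice point after $x_{j-1}'$ with $\log F_{E_j}\le-\tilde a_j$ satisfies (13). □

Inequality (14) will show that the individuals who dominate terrace $j$ descend from ancestors who arrived long before generation $j^3$. This leaves time to spread them out.

#### 4.2.3 Flattening a Terrace

**Theorem 4.** *With $x_j$ as in Theorem 3, the numbers $V_i$ can be chosen so that*

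$$\|v_k^j\|_2\le Ce^{\mathcal L_j(k)+\kappa_jk}\qquad\text{for all }k,\tag{16}$$

*and, whenever $|k-j^3|\le1/\kappa_j$,*

$$\|v_k^j\|_2\le C\sqrt{\ell_j}\,e^{\mathcal L_j(k)},\qquad\|u_k^j\|_1\ge c\,\ell_j\,e^{\mathcal L_j(k)}.\tag{17}$$

*Proof.* We drop the index $j$ from the parameters and from $g_j$ and $D_j$. Put $F=F_E(x_j)$, $M=e^{\mathcal L(t)}$ and $s_0=\lfloor t/10\rfloor$. By (13), $F\asymp Me^{-Et-\kappa t/2}$.

*Step 1: arrivals.* Let $\sigma_s$ be the endpoint density of the paths that first enter $[x_j,\infty)$ at time $s$, and put $m_s=\sigma_s(x_j)$. These do not depend on $V$, and $\sum_sm_se^{-Es}=F$. By (4), $\|\sigma_s\|\le Cm_s$. Inserting a point of $[x_j-1,x_j)$ before the entry shows that $\sigma_{s+1}\ge cm_s$ on $[x_j,x_j+p+1]$.

Only paths that enter $[x_j,\infty)$ contribute to $v_k^j$, so $v_k^j\le\sum_{s\le k}T^{k-s}\sigma_s$. With (9) and (13), this proves (16). By (14),

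$$\sum_{s\ge s_0}m_se^{-Es}\le e^{-s_0h/2}F_{E^-}(x_j)\le e^{-j}F.\tag{18}$$

For $s_0\le k\le t$ define $y_k=\sum_{s\le s_0}T^{k-s}\sigma_s$. Since $\kappa t\le j$, we obtain

$$\|v_k^j\|\le\|y_k\|+Ce^{\mathcal L(k)},\qquad\|y_{s_0}\|\le CFe^{(E+\kappa)s_0}\le Me^{-(E+\kappa/3)(t-s_0)}.\tag{19}$$

*Step 2: choice of $V$.* The numbers $q_i=(\int gy_t^2\zeta_i)^{1/2}$ depend continuously on $V\in[0,\kappa]^\ell$. By Brouwer's theorem there is a $V$ with

$$V_i=\kappa\min\big(1,\max(0,\,2-q_i/M)\big)\qquad\text{for all }i.$$

Thus $V_i>0$ implies $q_i<2M$, and $q_i\le M$ implies $V_i=\kappa$.

*Step 3: an upper bound.* We claim that

$$\|y_t\|\le CM\sqrt\ell.\tag{20}$$

We may assume $\|y_t\|\ge M$. The sequence $\langle y_{s_0},T^ny_{s_0}\rangle$ is log-convex in $n$. Hence (19) gives $\langle y_t,Ty_t\rangle\ge e^{E+\kappa/3}\|y_t\|^2$. On the other hand, $\lambda(\rho,\mathbb R)\le1$ and (10) give

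$$\langle y_t,Ty_t\rangle\le\int\frac{(gy_t)^2}\rho\le e^E\Big(\|y_t\|^2+(e^\kappa-1)\sum_{V_i>0}q_i^2\Big).$$

The last sum is at most $4M^2\ell$, and (20) follows.

*Step 4: many cells are occupied.* Suppose that at most $\eta\ell$ indices have $q_i>M$. We derive a contradiction for a small constant $\eta$.

Under this assumption, $g=e^{E+\kappa}\rho$ on $D$ outside a set of measure at most $2p\eta\ell$. Let $\xi$ be the tent function of height 1 on $D$, and put $S=\int\rho\varphi^2\xi^2\asymp\ell$. The test function $u=\rho\varphi\xi/g$ satisfies

$$\langle u,Tu\rangle=S-\tfrac12\iint\pi\,(\xi(x)-\xi(y))^2\ge(1-C\ell^{-2})S,\qquad\|u\|^2\le e^{-E-\kappa}(1+C\eta\kappa)S.$$

As $\ell^{-2}=o(\kappa)$, the eigenvalue $\mu=\lambda(g,D)$ is at least $e^{E+0.9\kappa}$ when $\eta$ is small.

Next we show that the principal eigenfunction $\psi$ is not too small at the entrance of $D$. Put $\omega=g\psi/(\rho\varphi)$. For $x\in D$, the eigenvalue equation gives

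$$\int_D\pi(x,y)\frac{\omega(y)}{\omega(x)}\,dy=\frac{\mu\rho(x)}{g(x)}(\rho\varphi^2)(x)\le e^\kappa(\rho\varphi^2)(x).$$

Integrate over $D$, symmetrize, and subtract $\iint_{D^2}\pi\ge\int_D\rho\varphi^2-C$. Since $\cosh a-1\ge a^2/2$,

$$\iint_{D^2}\pi\,(\log\omega(x)-\log\omega(y))^2\le C(1+\kappa\ell)\le C.$$

The averages of $\log\omega$ over consecutive unit intervals therefore have increments whose squares sum to at most $C$. Any two of these averages differ by at most $C\sqrt\ell$.

Some unit interval has $\int\psi\ge c/\ell$, and the eigenvalue equation gives $\psi\ge c/\ell$ throughout it. By Jensen's inequality, $\psi$ has integral at least $e^{-C\sqrt\ell}$ over the first unit interval of $D$. Using (18),

$$\|y_t\|\ge\langle\psi,y_t\rangle\ge e^{-C\sqrt\ell}\sum_{s<s_0}\mu^{t-s-1}m_s\ge Fe^{Et+0.81\kappa t-C\sqrt\ell}\ge Me^{0.3\kappa t-C\sqrt\ell}.$$

This contradicts (20), since $\kappa t\sim j/\log j$ and $\sqrt\ell\sim j/\log^2j$. So more than $\eta\ell$ indices have $q_i>M$. By (3), $\|u_t^j\|_1\ge\|y_t\|_1\ge cM\ell$.

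*Step 5: earlier generations.* Let $|k-j^3|\le1/\kappa$, so that $s_0\le k\le t$ and $\kappa(t-k)\le3$. By (9), $\|u_t^j\|_1\le Ce^{E(t-k)}\|u_k^j\|_1$. This gives the second part of (17).

The sequence $e^{-Ek}\|y_k\|$ is log-convex. By (19) and (20), it is at most $CM\sqrt\ell\,e^{-Et}$ at $k=s_0$ and at $k=t$, and hence in between. With (19), this gives the first part. □

#### 4.2.4 Overall Size

**Theorem 5.** *Let $d=1$. For every $f_0$ as in (2) there is a smooth $g$ satisfying (2) such that $N_k(1)\ge ck^{2/3}/\log^4k$ for all sufficiently large $k$.*

*Proof.* Apply Theorems 3 and 4 alternately and let $g=\lim g_j$. This function is smooth, and $b\le g\le e\rho$.

Fix a large $k$ and let $J=\lfloor k^{1/3}\rfloor$. Then (17) applies to $J$, so $Z_k\ge c\ell_Je^{\mathcal L_J(k)}$. Put $\Gamma_j=\mathcal L_J(k)-\mathcal L_j(k)$ and $n=\max(j,J)$. Summing the identity $\mathcal L_i(k)-\mathcal L_{i-1}(k)=h_i(k-i^3)$ shows that $\Gamma_j\ge0$, and that

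$$\Gamma_j\ge c(j-J)^2\,n/\log^2n\qquad\text{if }|j-J|\ge2.$$

In particular, $\sum_je^{-\Gamma_j/2}\le C$.

If $|k-j^3|>1/\kappa_j$, then $\kappa_jk\le\Gamma_j/2$. There are two cases.

- For $j\ge J/2$ we have $|j-J|\ge c\log n$. Thus $\Gamma_j\ge cn$, while $\kappa_jk\le Cn/\log n$.
- For $j<J/2$ we have $\Gamma_j\ge h_{j+1}k/2\ge2\kappa_jk$.

Use (16) for these $j$. Use (17) for the others, which have $\ell_j\asymp\ell_J$. By (5),

$$\|u_k\|_2\le b^k+C\sqrt{\ell_J}\,e^{\mathcal L_J(k)}\sum_je^{-\Gamma_j/2}.$$

Since $\mathcal L_J(k)\ge0$ for large $k$, we conclude that $\|f_k\|_2^2\le C/\ell_J$.

It remains to check the hypothesis of Theorem 1(b). Let $G$ be the union of the intervals of radius 1 around the terrace sites $x_j+pi$, $1\le i\le\ell_j$. We have $g\ge1000b$ on the middle half of each such interval, and $g\le eb$ off $G$. Put $P_k=\int_Ggu_k$ and $P_k'=\int_{G^c}gu_k$. As $\phi(3/2)>0.1$,

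$$P_{k+1}\ge100bP_k,\qquad P_{k+1}'\le eb(P_k+P_k').$$

Hence $P_k'/P_k\le0.04$ for large $k$. A mutation has length at most 2 with probability above $0.95$. So $f_k$ eventually gives mass at least $0.9$ to the 3-neighborhood of $300\mathbb Z$. Theorem 1(b) gives $N_k(1)\ge c\ell_J$. □

## 5. ANALYSIS IN HIGHER DIMENSIONS

Let $d\ge2$. Each stage of our construction is a large cube containing many identical peaks. The peaks grow at the same rate, but the far ones would normally be seeded exponentially less than the near ones. We remove this imbalance with nested moats of adjustable depth.

### 5.1 The Construction

**Floor.** Let $\nu_1>\nu_2$ be the two largest eigenvalues of the kernel $\sqrt{\chi(x)}\,\phi(x-y)\sqrt{\chi(y)}$. Fix $b>0$ with $b+\nu_2/\nu_1<1$ and $b\int e^{|y|}\phi(y)\,dy\le1/4$. For every 1-Lipschitz function $\omega$,

$$u\le e^{-\omega}\quad\Longrightarrow\quad b\,\phi*u\le\tfrac14e^{-\omega}.\tag{21}$$

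**Parameters.** A constant $\Lambda\ge10\sqrt d$ is fixed in Section 5.3, and then $m_0$ is taken large. Start with $g_{m_0-1}\equiv b$. For stage $m\ge m_0$ put

$$L_m=\Lambda^m,\quad\lambda_m=e^{-m^{-5}},\quad\tau_m=e^{-m^{-4}},\quad\mu_m=\lambda_{m-1}e^{m^{-7}},\quad r_m=m^4,\quad\delta_m=e^{-m^3}.$$

Then $\tau_m<\lambda_{m-1}<\mu_m\le\lambda_me^{-m^{-6}}$. We omit the index $m$ when it is clear.

**Cubes.** The root is the axis-parallel cube of side $L$ centered at $(2L,0,\ldots,0)$. A cube of side at most $3m^6$ is a *leaf*.

A cube $Q$ of larger side $s$ is cut into $2^d$ equal subcubes. Remove a boundary layer of thickness $s/m$ from each subcube to get a cube $\Omega$. Remove a second layer of the same thickness to get a cube $Q'$, a *child* of $Q$. The set $\Omega\setminus Q'$ is the *moat* of $Q'$. The *corridor* $\mathcal C(Q)$ is $Q$ without the interiors of its $2^d$ cubes $\Omega$. For a leaf we put $\mathcal C(Q)=Q$.

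Each level multiplies the side by $\frac12(1-8/m)$, and there are $O(m)$ levels. All leaves are at the same level and have side at least $m^6$. Their number is

$$n_m\asymp(L_m/m^6)^d.$$

**Fitness.** To obtain $g_m$ from $g_{m-1}$, set the fitness to $\tau$ on the root, and let it fall to $b$ within distance 1 of the root. Then make two kinds of changes.

- Each moat has a parameter $\vartheta\in[0,1]$. At distance at least 1 from the boundary of the moat, the fitness is $\tau-\vartheta(\tau-b)$. Near the boundary it returns to $\tau$.
- In a leaf $Q$ with center $x_Q$, the fitness is $b+\theta\chi(x-x_Q)$ on the ball $B_Q=B(x_Q,r)$. It returns to $\tau$ within distance 1 of this ball.

All transitions take values in $[b,\tau]$ and use mollified indicators, so the bounds on derivatives are uniform in $m$.

**Peaks.** Choose $\theta$ by continuity so that $\lambda(g_m,B_Q)=\lambda_m$. Then $\theta\le1/\nu_1$. Let $\varphi_Q$ be the principal eigenfunction on $B_Q$.

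Write $\Phi$ for convolution with $\phi$. The operator $T_{B_Q}$ has the same nonzero spectrum as $\Phi^{1/2}g_m1_{B_Q}\Phi^{1/2}$, which is at most $b+\theta\Phi^{1/2}\chi(\cdot-x_Q)\Phi^{1/2}$. By the min-max principle, its second eigenvalue is at most $b+\nu_2/\nu_1<\lambda_{m-1}$.

By (21), the number $S=\sup_xe^{|x-x_Q|}\varphi_Q(x)$ satisfies $\lambda S\le S/4+C$. Therefore

$$\lambda\varphi_Q\le T\varphi_Q\le Ce^{-|x-x_Q|}.\tag{22}$$

In particular, $e_Q=T\varphi_Q-\lambda\varphi_Q$ is nonnegative, vanishes on $B_Q$, and has norm at most $e^{-r/2}$.

### 5.2 Spectrum of a Stage

In this section and the next, $T$ and $\langle\cdot,\cdot\rangle$ refer to $g_m$. The functions $\varphi_Q$ of stage $m$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and let $\Pi^\perp=1-\Pi$.

**Theorem 6.** *For all values of the moat parameters,*

$$\|(T-\lambda)\Pi\|\le\delta,\qquad\|\Pi^\perp T\Pi^\perp\|\le\mu,\qquad\|T\|\le\lambda+2\delta.$$

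*Proof.* The first norm is at most $\sqrt{n_m}\,e^{-r/2}\le\delta$. The third bound follows from the first two. We prove the second by induction on $m$.

Choose functions $\zeta_i$ with $\sum_i\zeta_i^2=1$ and $\sum_i(\zeta_i(x)-\zeta_i(y))^2\le C|x-y|^2/r^2$, as follows. One is supported in $B(0,L)$ and equals 1 on $B(0,L/2)$, which contains all earlier stages. For each leaf, one is supported in $B_Q$ and equals 1 on $B(x_Q,r/2)$. One more completes the partition. Then

$$\langle u,Tu\rangle-\sum_i\langle\zeta_iu,T\zeta_iu\rangle=\frac12\iint(g_mu)(x)(g_mu)(y)\phi(x-y)\sum_i(\zeta_i(x)-\zeta_i(y))^2\le\frac{C\|u\|^2}{r^2}.$$

Let $\Pi u=0$. We bound each term of the sum on the left.

- On $B(0,L)$ we have $g_m=g_{m-1}$. By induction, the term is at most $(\lambda_{m-1}+2\delta_{m-1})\|\zeta_iu\|^2$. For $m=m_0$ this holds because $b\le\lambda_{m_0-1}$.
- For a leaf, the term is at most $\lambda_{m-1}\|\zeta_iu\|^2+\langle\zeta_iu,\varphi_Q\rangle^2$. By (22), $|\langle\zeta_iu,\varphi_Q\rangle|=|\langle u,(1-\zeta_i)\varphi_Q\rangle|\le e^{-r/4}\|u\|$.
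- For the remaining function, $g_m\le\tau$ on its support, so the term is at most $\tau\|\zeta_iu\|^2$.

Adding these, $\langle u,Tu\rangle\le(\lambda_{m-1}+Cm^{-8})\|u\|^2\le\mu\|u\|^2$. □

### 5.3 Equal Seeding of the Peaks

Put $z=\lambda(1+L^{-3})\in[1/2,1]$. By Theorem 6, $z-\|T\|\ge L^{-3}/4$. So

$$\psi=\sum_{k\ge0}z^{-k}u_k^m$$

converges, depends continuously on the moat parameters, and satisfies $\psi=f_0+z^{-1}T\psi$.

By (3), $T\psi(y)\ge T(T\psi)(y)\ge c\,T\psi(x)$ for $|x-y|\le1$. Also $T\psi\ge Tf_0\ge c$ on $B(0,R_0)$, so $\psi\asymp T\psi$. Hence

$$\psi(x)\le Ce^{C|x-y|}\psi(y)\quad\text{for all }x,y,\qquad\psi(0)\ge c.\tag{23}$$

It follows that $(1-\lambda/z)\langle\varphi_Q,\psi\rangle\ge e^{-C_1L}$ for every leaf, with $C_1$ independent of $\Lambda$. We fix $\Lambda=\max(8C_1,10\sqrt d)$.

**Theorem 7.** *Let $d\ge2$. The moat parameters of stage $m$ can be chosen so that $A_m=(1-\lambda/z)\langle\varphi_Q,\psi\rangle$ is the same for all leaves $Q$.*

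*Proof.* *Step 1: $\psi$ varies slowly in corridors.* Suppose $g_m=\tau$ on $B(x,3m^2)$ and $|x-y|\le m^2$. Iterate the inequality $\psi\ge T\psi$ for $m^4$ steps, keeping only paths inside this ball. We have $\tau^{m^4}=1/e$, and a Gaussian bridge of $m^4$ steps stays within $m^2$ of its chord with probability at least $c$. Therefore

$$\inf_{B(x,m^2)}\psi\ge c\inf_{B(y,m^2)}\psi.$$

Call a curve *clear* if $g_m=\tau$ on its $3m^2$-neighborhood. By chaining and (23), $\log\psi$ changes by at most $C(l/m^2+m^2)$ along a clear curve of length $l$.

Let $Q$ have side $s$. Because $d\ge2$, a curve can go around the moats of its children, or around its peak if it is a leaf. So any two points of $\mathcal C(Q)$ lie within $Cm^4$ of the two ends of a clear curve of length at most $Cs$.

Put $a(Q)=\log\langle\varphi_Q,\psi\rangle$ for a leaf. For other cubes let $a(Q)$ be the value of $\log\psi$ at a fixed corner. As $s\ge m^6$,

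$$\log\psi=a(Q)+O(s/m^2)\qquad\text{on }\mathcal C(Q).\tag{24}$$

*Step 2: maximum principles.* Let $D$ be a cube or ball inside the root, of width at least 1. On $D$ we have $(z-T_D)\psi=T(\psi1_{D^c})$. A segment from $D$ to $D^c$ meets $\partial D$. So by (23), the right side at $x$ is at most $Ce^{-\operatorname{dist}(x,D^c)}\sup_{\partial D}\psi$. Inverting $z-T_D$ in $L^2$ and using (23) again gives

$$\sup_D\psi\le L^C\sup_{\partial D}\psi.\tag{25}$$

Now let $D=B(x_0,R)$ be a ball on which $g_m=b$. By (21), the number $S=\sup_De^{\operatorname{dist}(x,D^c)}\psi(x)$ satisfies $zS\le S/4+C\sup_{\partial D}\psi$. Thus

$$\psi(x_0)\le Ce^{-R}\sup_{\partial D}\psi.\tag{26}$$

*Step 3: tuning.* Let $Q'$ be a child of $Q$, with moat $\Omega\setminus Q'$ of thickness $w=s/m$ and parameter $\vartheta$.

If $\vartheta=0$, a clear segment crosses the moat. By (24), $a(Q')\ge a(Q)-Cs/m^2>a(Q)-w/4$.

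If $\vartheta=1$, let $\Omega'$ be the cube bounded by the middle surface of the moat. Apply (25) to $\Omega'$, then (26) to balls of radius $w/2-2$ centered on $\partial\Omega'$, and then (25) to $\Omega$. This gives

$$\sup_{Q'}\psi\le L^Ce^{-w/2}\sup_{\partial\Omega}\psi.$$

Since $\partial\Omega\subset\mathcal C(Q)$, $w\ge m^5$ and $\log L=O(m)$, we get $a(Q')<a(Q)-w/4$.

Both inequalities hold whatever the other parameters are. The Poincaré–Miranda theorem [5] states that a continuous map $[0,1]^n\to\mathbb R^n$ has a zero if, for each $i$, its $i$th component is positive on the face $\vartheta_i=0$ and negative on the face $\vartheta_i=1$. Hence we can achieve $a(Q')=a(Q)-w/4$ for all moats at once. Then $a(Q)$ depends only on the level of $Q$. □

The assumption $d\ge2$ was used only for (24). On the line the corridors are disconnected.

### 5.4 Overall Size

**Theorem 8.** *Let $d\ge2$. For every $f_0$ as in (2) there is a smooth $g$ satisfying (2) such that $N_k(1)\ge c(k/\log^{12}k)^d$ for all sufficiently large $k$.*

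*Proof.* Tune the stages successively by Theorem 7, and let $g=\lim g_m$. We first study one stage $m$, in the notation of Sections 5.2 and 5.3.

*Step 1: the peaks.* Put $\alpha_Q(k)=\lambda^{-k}\langle\varphi_Q,u_k^m\rangle$ and $q=\lambda/z$. Then

$$\alpha_Q(k+1)-\alpha_Q(k)=\lambda^{-k-1}\langle e_Q,u_k^m\rangle\ge0,\qquad A_m=(1-q)\sum_{t\ge0}q^t\alpha_Q(t).$$

Monotonicity gives $\alpha_Q(k)\le q^{-k}A_m\le eA_m$ for $k\le L^3$. Summation by parts gives, for all $k$,

$$A_m\le\alpha_Q(k)+\sum_{t\ge k}z^{-t-1}\delta\|u_t^m\|\le\alpha_Q(k)+4\delta L^3\lambda^{-k}\|u_k^m\|.$$

Sum this over the leaves. The functions $\varphi_Q$ are uniformly bounded and have disjoint supports, and $n_m\delta L^3\le1$. By (3), for all $k\ge1$,

$$Z_k\ge cn_mA_m\lambda_m^k\ge e^{-C_1L_m}\lambda_m^k.\tag{27}$$

Since $0\le v_k^m\le u_k^m$, the function $\Pi v_k^m$ is a nonnegative combination of the $\varphi_Q$. For $1\le k\le L^3$,

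$$\|\Pi v_k^m\|\le e\sqrt{n_m}\,A_m\lambda^k\le CZ_k/\sqrt{n_m}.\tag{28}$$

*Step 2: the remainder.* Let $m>m_0$. We have $v_0^m=0$ and

$$v_{k+1}^m=Tv_k^m+\sigma_k,\qquad\sigma_k=\phi*\big((g_m-g_{m-1})u_k^{m-1}\big).$$

Theorem 6 for stage $m-1$ gives $\|u_k^{m-1}\|_2\le C\mu^k$. Put $S_k=\sup_xe^{\operatorname{dist}(x,B(0,L/2))}u_k^{m-1}(x)$. As $g_{m-1}=b$ outside $B(0,L/2)$, (21) gives $S_{k+1}\le S_k/4+C\mu^k$, so $S_k\le C\mu^k$. Stage $m$ lies at distance at least $L-1$ from this ball. Hence $\|\sigma_k\|\le e^{-L/2}\mu^{k+1}$.

By Theorem 6,

$$\|\Pi^\perp v_{k+1}^m\|\le\mu\|\Pi^\perp v_k^m\|+\delta\|\Pi v_k^m\|+e^{-L/2}\mu^{k+1}.$$

With (28) and $\mu\le\lambda$, this yields $\|\Pi^\perp v_k^m\|\le Ck\delta Z_k+ke^{-L/2}\mu^k$ for $k\le L^3$. We bound $\mu^k$ in two cases.

- If $km^{-7}\le L/8$, then (27) for stage $m-1$ gives $\mu^k\le e^{L/8+C_1L/\Lambda}Z_k\le e^{L/4}Z_k$.
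- Otherwise, (27) for stage $m$ gives $\mu^k\le e^{-km^{-6}}\lambda^k\le e^{-mL/8+C_1L}Z_k\le Z_k$.

Consequently,

$$\|\Pi^\perp v_k^m\|\le e^{-m^2}Z_k\qquad(1\le k\le L_m^3).\tag{29}$$

*Step 3: summing the stages.* Given a large $k$, let $M$ be the largest integer with $(C_1+1)L_MM^6\le k$. Then $M\asymp\log k$ and $L_M\asymp k/\log^6k$. In particular, $k\le L_m^3$ for all $m\ge M$. By (27),

$$\|u_k^{M-1}\|_2\le C\mu_M^k\le Ce^{-kM^{-6}}\lambda_M^k\le Ce^{-L_M}Z_k.$$

Together with (5), (28) and (29), this gives $f_k=f'+f''$. Here $f'$ is a nonnegative combination of the functions $\varphi_Q$, and

$$\|f'\|_2\le C\sum_{m\ge M}n_m^{-1/2}\le Cn_M^{-1/2},\qquad\|f''\|_2\le Ce^{-M^2}.$$

Thus $\|f_k\|_2^2\le C/n_M$.

By (22), there is a constant $R$ such that each $\varphi_Q$ has at least 95% of its integral within distance $R$ of $x_Q$. Let $U$ be the union of these balls. Their centers are at least $100R$ apart when $m_0$ is large.

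Let $B=B(0,L_m)$ for the first $m$ with $L_m\ge C_0k$. Every stage lies entirely inside or outside $B$. The tail bound gives $\int_Bf_k=1-o(1)$, and Cauchy–Schwarz gives $\int_B|f''|=o(1)$. Hence $\int_Uf_k\ge0.95-o(1)$. Theorem 1(b) now gives

$$N_k(1)\ge cn_M\asymp(k/\log^{12}k)^d.\qquad\square$$

Since $N_k(\epsilon)\ge N_k(1)$ for $\epsilon\le1$, our bounds can be summarized as follows.

**Corollary 2.** *Fix $d$, $\epsilon\in(0,1]$ and $f_0$ as in (2). For the recursion (1),*

$$\max_g\ \limsup_{K\to\infty}\frac{\log\big(\frac1K\sum_{k=1}^KN_k(\epsilon)\big)}{\log K}\;=\;\max_g\ \liminf_{k\to\infty}\frac{\log N_k(\epsilon)}{\log k}\;=\;\begin{cases}2/3,&d=1,\\ d,&d\ge2.\end{cases}$$

*The maxima are over all $g$ satisfying (2), and they are attained by smooth functions.*

## 6. CONCLUSION

We have determined the worst-case growth exponent of the average size of a Gaussian mixture model over a run of proportional selection and centered Gaussian mutation. The exponential size in [13] is far from necessary, but no reduction method can remove the polynomial growth. On the landscapes of Theorems 5 and 8, any fixed cap on the number of components gives $L^1$ error above 1 in every sufficiently late generation.

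Three questions remain. First, we have not optimized the logarithmic factors, and their true powers are unknown. Second, a simulation must retain very small subpopulations that later take over, so Theorem 2 does not by itself give an algorithm of matching cost. Third, the proofs rely on the symmetry of mutation and the linearity of the unnormalized recursion, so they do not cover biased mutation or crossover.
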